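\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\bfn}{\mathbf{n}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Polynomials Meet Impedance Tomography:\\ A Short Proof of the Index Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elementary proof is given for a corrected form of the theorem of Guo, Cao and Chen that approximates the indicator of a conductivity inclusion by harmonic extensions of boundary data. As printed, the theorem is false, since it asks continuous functions to converge uniformly to a discontinuous one. We prove the claimed estimate for the function its authors construct, outside an arbitrarily thin layer on the inner side of the interface. The proof uses one energy inequality and the test function $(z-y)^{-1/2}$. It needs no dipole potentials, no operator range identities and no smoothness of the inclusion. Their second theorem, on frequency bootstrapping by attention, is proved in a stronger form in a few lines.
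\end{abstract}

\section{Introduction}

Electrical impedance tomography (EIT) seeks the conductivity of a body from currents and voltages on its surface. Let $\Omega\subset\RR^2\simeq\CC$ be a bounded Lipschitz domain, and let the inclusion $D$ be a nonempty open set with $\overline D\subset\Omega$. Given constants $\sigma_1>\sigma_0>0$, a current $g$ produces the potential $w$ with
\begin{equation}\label{forward}
\nabla\cdot(\sigma\nabla w)=0\ \text{ in }\Omega,\qquad
\sigma\,\bfn\cdot\nabla w=g\ \text{ on }\partial\Omega,\qquad
\textstyle\int_{\partial\Omega}w=0,
\end{equation}
where $\sigma=\sigma_1$ in $D$ and $\sigma=\sigma_0$ elsewhere. The measurement is the Neumann-to-Dirichlet map $\Lambda_\sigma g=w|_{\partial\Omega}$. The target is the \emph{index function} $\I^D$, equal to $1$ on $D$ and $0$ elsewhere.

The operator $A:=\Lambda_{\sigma_0}-\Lambda_\sigma$ acts on the space $L^2_\diamond$ of mean-zero functions in $L^2(\partial\Omega)$. It is symmetric by Green's formula, compact because it maps boundedly into $H^{1/2}(\partial\Omega)$, and positive definite by Lemma~\ref{lem:energy} below. Fix an orthonormal eigenbasis $\{g_l\}$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. (In \cite{GCC} the operator $-A$ is called positive; the sign does not affect the eigenfunctions.)

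Write $U_g$ for the harmonic function with Neumann data $g$ and boundary mean zero. The \emph{harmonic extension} of $(\Lambda_\sigma-\Lambda_{\sigma_0})g_l$ is $\phi_l=-\lambda_lU_{g_l}$. For a unit vector $\bfd$, set
\begin{equation}\label{theta}
\Theta_L(x):=\sum_{l=1}^L\frac{(\bfd\cdot\nabla\phi_l(x))^2}{\lambda_l^3}
=\sum_{l=1}^L\frac{(\bfd\cdot\nabla U_{g_l}(x))^2}{\lambda_l},
\qquad \Theta:=\lim_{L\to\infty}\Theta_L .
\end{equation}
Guo, Cao and Chen \cite[Theorem 1]{GCC} approximate $\I^D$ by an arctangent of $\Theta_L$. The substance of their argument is a quoted lemma, which says that $\Theta$ is finite exactly on $D$. Here that fact is proved from the weak form of \eqref{forward}.

\section{Background, related work, and contributions}

\paragraph{The factorization method.}
For that lemma, \cite{GCC} refers to \cite[Theorem 4.1]{GJ} and to Br\"uhl and Hanke \cite{Bruhl,HB}, who brought Kirsch's factorization method to EIT. The simplest proof known to us is Harrach's \cite[Theorem 5]{Harrach}. It begins with the energy inequality of \cite{KSS,IkehataSize}. A range inclusion theorem then identifies the range of $A^{1/2}$ with that of a virtual measurement operator. A cutoff construction and unique continuation decide which dipole potentials have traces in this range, and Picard's criterion turns the range test into a series. This proof is not restricted to the plane. Its conclusion concerns points off $\partial D$; see also \cite[Theorem 3.1]{BHHM}.

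\paragraph{Extremal characterizations.}
Reading the series as an extremal quotient is the idea of Kirsch's inf-criterion \cite{KG}. Closest to our argument is the finite-dimensional estimate of Choi, Harrach and Seo \cite[Theorem 2.2]{CHS}, who appeal to localized potentials \cite{Gebauer} for growth outside $D$. Testing boundary data against approximations of singular solutions is the principle of Ikehata's probe method \cite{IkehataProbe}.

\paragraph{Polynomial approximation.}
The quotient $|p(x)|^2/\int_D|p|^2$ over polynomials $p$ defines the Christoffel function, which is used for shape recovery in \cite{GPSS}. Our Lemma~\ref{lem:poly} belongs to the classical theory of approximation on Carath\'eodory sets \cite{CF}, and we claim no novelty for its statement. Its proof applies Runge's pole shifting \cite{Runge} to a square root.

\subsection{Contributions}
\begin{itemize}
\item \emph{A shorter proof.} Of the steps in \cite{Harrach}, only the energy inequality is kept, and it is reproved. The others are replaced by Cauchy--Schwarz, the mean value property and a binomial series. One test function handles both the exterior and the interface of a possibly rough inclusion.
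\item \emph{A correct statement.} We show that Theorem 1 of \cite{GCC} needs two changes, and prove the resulting statement with an explicit scaling.
\item \emph{A rank-one proof of frequency bootstrapping.} Theorem 2 of \cite{GCC} holds in every norm, with constant one and no mesh error.
\end{itemize}

\section{Interplay between boundary data and polynomials}

Two questions guide this section.
\begin{itemize}
\item[(\textbf{Q1})] In what sense can harmonic extensions approximate $\I^D$?
\item[(\textbf{Q2})] Why does the series \eqref{theta} detect $D$?
\end{itemize}

\subsection{From the printed statement to a true one}\label{sec:true}

Given a space $\widetilde{\mathbb S}_L$ of functions on $\Omega$, form the dictionary
\[
\mathbb S_L=\{a_1+a_2\arctan(a_3v):\ v\in\widetilde{\mathbb S}_L,\ a_1,a_2,a_3\in\RR\}.
\]
Theorem 1 of \cite{GCC} takes $\widetilde{\mathbb S}_L=\Span\{\partial_{x_1}\phi_l\ \partial_{x_2}\phi_l: l\le L\}$. It asserts that, for each $\epsilon>0$ and large $L$, some $F\in\mathbb S_L$ has $\sup_\Omega|\I^D-F|\le\epsilon$. This fails for every $D$ and every $\epsilon<1/2$, for two independent reasons.
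\begin{enumerate}
\item[(1)] \emph{Continuity.} At a point $x\in\partial D$, a continuous $F$ would have to satisfy both $|F(x)|\le\epsilon$ and $|F(x)-1|\le\epsilon$.
\item[(2)] \emph{The maximum principle.} The printed generators may be read as two derivatives or as their product, which equals $-\frac12\im\big((\partial_{x_1}\phi_l-i\partial_{x_2}\phi_l)^2\big)$. They are harmonic in either case, so $F$ is a monotone function of a harmonic function. Take an open $G\supset\overline D$ with $\overline G\subset\Omega$. Then $F\le\epsilon$ on $\partial G$ forces $F\le\epsilon$ throughout $D$.
\end{enumerate}
Because of (1), we remove the layer
\[
\Gamma_\delta:=\{x\in D:\dist(x,\partial D)<\delta\}.
\]
Because of (2), we use the generators that actually occur in the proof in \cite{GCC}:
\begin{equation}\label{span}
\widetilde{\mathbb S}_L:=\Span\{(\bfd\cdot\nabla\phi_l)^2:\ l\le L\}.
\end{equation}
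That proof also tacitly needs the usual assumption of the factorization method that $D$ has no holes. We use it in the weak form
\begin{equation}\label{H}
D=\operatorname{int}\overline D,\qquad \CC\setminus\overline D\ \text{ is connected}.\tag{H}
\end{equation}
The set $D$ may be disconnected and its boundary may be rough. The following theorem answers (Q1).

\begin{theorem}[Approximation of the index function]\label{thm:main}
Assume \eqref{H}, and let $c_0=\sigma_0^{-1}-\sigma_1^{-1}$. For every unit vector $\bfd$,
\begin{equation}\label{dichotomy}
\Theta(x)\le\frac{1}{\pi c_0\dist(x,\partial D)^2}\quad\text{on }D,
\qquad \Theta(x)=\infty\quad\text{on }\Omega\setminus D.
\end{equation}
Given $\epsilon,\delta>0$, define $\I^D_L:=1-\frac2\pi\arctan(c_0\epsilon\delta^2\,\Theta_L)\in\mathbb S_L$. Then, for every compact $E\subset\Omega$ and all large $L$,
\begin{equation}\label{estimate}
\sup_{x\in E\setminus\Gamma_\delta}|\I^D(x)-\I^D_L(x)|\le\epsilon .
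\end{equation}
If $\partial\Omega$ is $C^\infty$, then \eqref{estimate} also holds with $E=\Omega$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Letting $\epsilon,\delta\to0$ while $E$ exhausts $\Omega$ gives dictionary elements that converge to $\I^D$ at every point of $\Omega$. They take values in $[0,1]$, so they also converge in $L^p(\Omega)$ for $p<\infty$. Appendix~\ref{app:limits} shows that neither \eqref{H} nor the boundary assumption in the last sentence can simply be dropped. It also gives a positive result for the printed generators.

\subsection{From an eigenfunction series to a square root}

The answer to (Q2) is that $\Theta(x)$ is comparable to
\[
\sup_{g\ne0}\ \frac{(\bfd\cdot\nabla U_g(x))^2}{\int_D|\nabla U_g|^2},
\]
in which no eigenfunction appears. For $x\in D$, the mean value property bounds this quotient. For $x\notin D$, we take a harmonic gradient whose length is close to $|z-y|^{-1/2}$, where $y\notin\overline D$ is near $x$. The numerator is then about $|x-y|^{-1}$. The denominator stays bounded, whatever the shape of $D$, because $|z|^{-1}$ is locally integrable in the plane.

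\subsection{From attention to best approximation}

Let $\mathbb Y\subset C[0,\pi]$ be the span of the $N$ latent channels of an attention layer, sampled at $z_1,\dots,z_M$. Choosing the weights $W^Q,W^K,W^V$ amounts to choosing query, key and value channels in $\mathbb Y$. As in the proof of \cite[Theorem 2]{GCC}, queries and keys are not further normalized. Queries $q_j$, keys $k_j$ and a value channel $v$ give the \emph{attention kernel} and the output
\[
\tilde\kappa(x,z)=\sum_{j=1}^Nq_j(z)k_j(x),\qquad
\tilde u(z)=\alpha\sum_{i=1}^M\tilde\kappa(z_i,z)\,v(z_i),
\]
where $\alpha>0$ is fixed.

\begin{theorem}[Frequency bootstrapping]\label{thm:freq}
Let $a'>a\ge1$ be integers, $u(z)=\sin(a'z)$ and $\kappa(x,z)=\sin(a'(x-z))$. Let $\|\cdot\|_X$ be any norm on $C[0,\pi]$, and let $v\in\mathbb Y$ be nonzero at some grid point. There are weights $W^Q,W^K$ whose output satisfies, for every attention kernel $\hat\kappa$,
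\[
\|\tilde u-u\|_X\le\sup_{0<x<\pi}\|\kappa(x,\cdot)-\hat\kappa(x,\cdot)\|_X .
\]
\end{theorem}

The proof is in Appendix~\ref{app:freq}. To recover the formal version of \cite[Theorem 2]{GCC}, take the first $a-1$ Legendre polynomials as channels, $v=1$, $X=L^2$ and $\hat\kappa=\tilde\kappa$. The right side is then $\|\varepsilon\|_{L^\infty}$ in their notation, whereas their bound is $C\max\{h,\|\varepsilon\|_{L^\infty}\}$. For the informal version, take $v=\sin(az)$ on a grid that resolves it, and let $\hat\kappa$ be the current kernel. Every output lies in $\mathbb Y$, so either bound is small only if the latent channels already approximate $\sin(a'z)$.

\section{Conclusion}

In the plane, the recovery of an inclusion from the series \eqref{theta} reduces to an energy inequality and the integrability of $|z|^{-1}$. The uniform estimate printed in \cite{GCC} is false, and Theorem~\ref{thm:main} is a correction of it. Our argument uses complex polynomials, so it does not replace the factorization method in higher dimensions or for variable backgrounds.

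\appendix

\section{Table of Notations}
\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$\|\cdot\|_\omega$, $|\omega|$ & the $L^2$ norm on a planar set $\omega$, and its area\\
$(\cdot,\cdot)$ & the inner product of $L^2(\partial\Omega)$\\
$L^2_\diamond$, $H^s_\diamond$ & mean-zero elements of $L^2(\partial\Omega)$ and $H^s(\partial\Omega)$\\
$P(K)$ & the algebra of uniform limits on $K$ of polynomials in $z$\\
$c_0$, $c_1$ & $(\sigma_1-\sigma_0)/(\sigma_0\sigma_1)$ and $(\sigma_1-\sigma_0)/\sigma_0^2$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{lemma}[Energy inequality \cite{KSS,IkehataSize}]\label{lem:energy}
For $g\in L^2_\diamond$,
\[
c_0\|\nabla U_g\|_D^2\le(Ag,g)\le c_1\|\nabla U_g\|_D^2 .
\]
In particular, $(Ag,g)>0$ if $g\neq0$.
\end{lemma}

\begin{proof}
Let $w$ solve \eqref{forward}, and put $u=U_g/\sigma_0$, $e=u-w$ and $k=\sigma_1-\sigma_0$. For $\psi\in H^1(\Omega)$ we have $\int_\Omega\sigma\nabla w\cdot\nabla\psi=(g,\psi)=\int_\Omega\sigma_0\nabla u\cdot\nabla\psi$, and so
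\[
\int_\Omega\sigma\nabla e\cdot\nabla\psi=k\int_D\nabla u\cdot\nabla\psi .
\]
Taking $\psi=e$ gives $J:=\int_\Omega\sigma|\nabla e|^2\le k\|\nabla u\|_D(J/\sigma_1)^{1/2}$. Hence $0\le J\le k^2\sigma_1^{-1}\|\nabla u\|_D^2$. Taking $\psi=w=u-e$ gives $(Ag,g)=(g,e)=k\|\nabla u\|_D^2-J$, and both bounds follow. If $\nabla U_g$ vanishes on $D$, it vanishes on $\Omega$ by analyticity, so $g=0$.
\end{proof}

\begin{lemma}\label{lem:poly}
Assume \eqref{H}. For $x\in\CC\setminus D$, the quotient $|p(x)|^2/\|p\|_D^2$ is unbounded over nonzero polynomials $p(z)$.
\end{lemma}

\begin{proof}
The compact set $K=\overline D\cup\{x\}$ has connected complement. Let $Y$ be the set of $y\notin K$ for which some $f\in P(K)$ satisfies $f^2=(z-y)^{-1}$ on $K$. The binomial series of $(-y)^{-1/2}(1-z/y)^{-1/2}$ shows that $Y$ contains all large $y$. If $y\in Y$ and $|y'-y|<\dist(y,K)$, then the binomial series of
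\[
f\cdot\big(1-(y'-y)f^2\big)^{-1/2}
\]
converges uniformly on $K$, and its square is $(z-y')^{-1}$. Thus $y'\in Y$. It follows that $Y$ is open and closed in $\CC\setminus K$, so $Y=\CC\setminus K$.

Since $x\notin\operatorname{int}\overline D$, there are points $y\in Y$ arbitrarily close to $x$. The corresponding $f$ satisfy
\[
|f(x)|^2=\frac1{|x-y|},\qquad \|f\|_D^2=\int_D\frac{1}{|z-y|}\le2\pi+|D|,
\]
where the integral is split at $|z-y|=1$. Approximating $f$ uniformly on $K$ by polynomials proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $x\in\Omega$ and write $b(g)=\bfd\cdot\nabla U_g(x)$. If $B\subset\Omega$ is a disc of radius $r$ centered at $x$, the mean value property gives
\begin{equation}\label{mean}
b(g)^2\le(\pi r^2)^{-1}\|\nabla U_g\|_B^2 .
\end{equation}
In particular, $b$ is continuous on $L^2_\diamond$.

\emph{Points of $D$.} The current $g=\sum_{l\le L}\lambda_l^{-1}b(g_l)g_l$ has $b(g)=(Ag,g)=\Theta_L(x)$. Take $r=\dist(x,\partial D)$. Then \eqref{mean} and Lemma~\ref{lem:energy} give $\Theta_L(x)^2\le\Theta_L(x)/(\pi c_0r^2)$, which is the first half of \eqref{dichotomy}.

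\emph{Points outside $D$.} Let $x\notin D$ and suppose $\Theta(x)<\infty$. Cauchy--Schwarz gives
\begin{equation}\label{cs}
b(g)^2\le\Theta(x)\,(Ag,g)
\end{equation}
for finite combinations of the $g_l$, and hence for all $g\in L^2_\diamond$. Given a polynomial $p$, regard $\bfd$ as a complex number and choose $|\omega|=1$ with $\bfd\,\omega\,p(x)=|p(x)|$. Let $U$ be the real part of a primitive of $\omega p$, and let $g=\bfn\cdot\nabla U$. Then $|\nabla U_g|=|p|$ and $b(g)=|p(x)|$. So \eqref{cs} and Lemma~\ref{lem:energy} give $|p(x)|^2\le c_1\Theta(x)\|p\|_D^2$, contradicting Lemma~\ref{lem:poly}. This proves \eqref{dichotomy}.

\emph{The uniform estimate.} Put $t=c_0\epsilon\delta^2$. On $D\setminus\Gamma_\delta$ we have $0\le1-\I^D_L\le t\Theta_L\le\epsilon$ for every $L$. The open sets $\{\Theta_L>1/(t\epsilon)\}$ increase with $L$ and cover the compact set $E\setminus D$, so they contain it for all large $L$. There,
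\[
0\le\I^D_L=\tfrac2\pi\arctan\frac1{t\Theta_L}\le\epsilon .
\]
This proves \eqref{estimate} for compact $E$.

\emph{Up to a smooth outer boundary.} We use two standard facts for $C^\infty$ domains \cite[Chapter 2]{LM}. First, an $H^1$ function that is harmonic near $\partial\Omega$ and has zero Neumann data is smooth up to $\partial\Omega$. Second, for $s=\pm3/2$, the map $g\mapsto U_g$ is bounded and injective from $H^s_\diamond$ to $H^{s+3/2}(\Omega)/\RR$.

The first fact, applied to $e$ in Lemma~\ref{lem:energy}, shows that $g_l=\lambda_l^{-1}Ag_l$ is smooth. Since $H^3(\Omega)\subset C^1(\overline\Omega)$, each $\Theta_L$ is continuous on $\overline\Omega$, and $b$ is continuous on $H^{3/2}_\diamond$ even for $x\in\partial\Omega$. It suffices to show that the $g_l$ span a dense subspace of $H^{3/2}_\diamond$. Then \eqref{cs} extends to smooth $g$ at such $x$, and the last two steps apply with $E=\overline\Omega$.

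Let $\mu\in H^{-3/2}_\diamond$ annihilate every $g_l$, and take $\mu_n\in L^2_\diamond$ converging to $\mu$ in $H^{-3/2}_\diamond$. By the second fact and interior estimates, $\nabla U_{\mu_n}\to\nabla U_\mu$ in $L^2(D)$. The upper bound in Lemma~\ref{lem:energy} makes $A^{1/2}\mu_n$ a Cauchy sequence in $L^2_\diamond$. Its limit is zero, because each coefficient $\lambda_l^{1/2}(\mu_n,g_l)$ tends to zero. The lower bound now gives $\nabla U_\mu=0$ on $D$. Hence $U_\mu$ is constant and $\mu=0$.
\end{proof}

\section{Proof of Theorem \ref{thm:freq}}\label{app:freq}

\begin{proof}
Let $q_1$ be a best approximation to $u$ from the finite-dimensional space $\mathbb Y$ in the norm $\|\cdot\|_X$. Let $k_1=v/(\alpha\sum_iv(z_i)^2)$, and set all other queries and keys to zero. Then $\tilde u=q_1$. At $x_0=\pi/a'\in(0,\pi)$ we have $\kappa(x_0,\cdot)=u$, while $\hat\kappa(x_0,\cdot)\in\mathbb Y$. Therefore $\|\tilde u-u\|_X\le\|\hat\kappa(x_0,\cdot)-\kappa(x_0,\cdot)\|_X$.
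\end{proof}

\section{Limitations and Extensions}\label{app:limits}

Nothing in this appendix is used in the proofs above.

\paragraph{Holes.}
Let $\Omega$ be a disc and $D$ an annulus. The first half of \eqref{dichotomy} does not use \eqref{H}, so the $\Theta_L$ are uniformly bounded on the middle circle of $D$. They are subharmonic, hence uniformly bounded in the hole. Thus \eqref{dichotomy}, and the lemma quoted in \cite{GCC}, can fail without \eqref{H}.

\paragraph{Corners of $\Omega$.}
Let $\Omega=(-1,0)^2$. For $g=g_l$, reflect the function $e/\lambda_l$ evenly across both axes near the origin. This gives $g_l=\re G$ on the two adjacent sides, where $G$ is holomorphic near $0$ and real on both axes. If $H'=G$, then $V=\re H+\im H$ has gradient $(\re G+\im G,\ \re G-\im G)$, and so has Neumann data $g_l$ on those sides. Hence $U_{g_l}-V$ also extends evenly in both variables, and its gradient vanishes at $0$. It follows that $\nabla U_{g_l}(x)\to G(0)(1,1)$ as $x\to0$. For $\bfd=(1,-1)/\sqrt2$, every $\Theta_L$ therefore tends to zero at the corner, and \eqref{estimate} with $E=\Omega$ fails for $\epsilon<1$.

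\paragraph{Other dictionaries.}
The obstruction (2) of Section~\ref{sec:true} can also be avoided by restricting the set $E$ or by allowing mixed products. Neither option needs \eqref{H}.

\begin{proposition}
Let $E\subset\Omega$ and $E\cap D$ be compact, and let $\epsilon>0$. For large $L$, some $F\in\mathbb S_L$ satisfies $\sup_E|\I^D-F|\le\epsilon$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\widetilde{\mathbb S}_L=\Span\{\partial_{x_1}\phi_l,\ \partial_{x_2}\phi_l:\ l\le L\}$ and $\CC\setminus E$ is connected;
\item[(b)] $\widetilde{\mathbb S}_L=\Span\{(\partial_{x_1}\phi_l)(\partial_{x_2}\phi_m):\ l,m\le L\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $j=1,2$, each harmonic polynomial equals $\partial_{x_j}U$ for some harmonic polynomial $U$. Expanding $\bfn\cdot\nabla U$ in the $g_l$ and using \eqref{mean}, we see that it is a uniform limit on $E$ of combinations of the $\partial_{x_j}\phi_l$.

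The restriction $s$ of $2\I^D-1$ to $E$ extends to a locally constant function near $E$. In case (a), apply Runge's theorem: a function holomorphic near a compact set with connected complement is a uniform limit of polynomials on that set. Taking real parts approximates $s$ by harmonic polynomials. In case (b), products of two harmonic polynomials span the real and imaginary parts of all $z^m\bar z^n$, so their combinations approximate $s$ by Weierstrass' theorem. In both cases some $v\in\widetilde{\mathbb S}_L$ has $|v-s|<1/2$ on $E$. Take $F=\frac12+\frac1\pi\arctan(v/\epsilon)$, whose error on $E$ is at most $2\epsilon/\pi$.
\end{proof}

\end{document}
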